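# A Short Proof of the Regret Bound for Dueling Bandits with Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal and Patil (2021) showed that dueling bandits with a Condorcet winner admit a high-probability regret bound that is nearly logarithmic in the horizon and linear in an unknown amount of corruption. We give a one-page proof of this theorem, with a smaller bound. Our algorithm either checks one candidate against all other arms or samples all pairs uniformly. Its analysis consists of one estimation bound and a few lines of arithmetic, which show that it recovers from any state in two sufficiently long epochs. Because the original theorem is formally stated for a particular algorithm, WIWR, we also give a separate short proof for WIWR itself.

**Keywords:** Dueling Bandits, Adversarial Corruptions, Condorcet Winner, High-Probability Regret

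## 1. Introduction

A dueling bandit learner chooses two arms at a time and sees only which one won. If some outcomes are falsified, a learner designed for stochastic feedback can settle on a bad arm for good. Agarwal, Agarwal and Patil (2021), henceforth AAP, proved that this can be avoided without knowing how much feedback is false. They did so with an algorithm called Winner Isolation With Recourse (WIWR).

Their proof follows two coupled processes: an anchor arm that can change in any trial, and gap estimates measured against that anchor. It uses five tail bounds, three lemmas controlling the anchor and the estimates, and a final case analysis. We show that the guarantee can be obtained without this coupling.

### 1.1. Problem (Informal)

There are $K$ arms, and arm 1 beats each other arm $i$ with probability $\frac12+\Delta_i>\frac12$. Playing $(u,v)$ costs $\Delta_u+\Delta_v$, where $\Delta_1=0$. In each of $T$ trials, an adversary sees the outcomes of all possible duels and may reverse some before the learner draws its pair. We write $C_1$ for the realized number of reversals involving arm 1, and $\Delta_{\min}=\min_{i\ne1}\Delta_i$.

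### 1.2. Overview of Results

Theorem 1 of AAP bounds the regret, with probability at least $1-\delta$, by

$$O\left(\Big(\frac{C_1}{\Delta_{\min}}+\sum_{i\ne1}\frac1{\Delta_i^2}\ln\frac K{\delta\Delta_i}\Big)K^2\ln\frac1\delta+\sum_{i\ne1}\frac{\ln T}{\Delta_i}\ln\frac{K\ln T}\delta\right).\tag{1}$$

**Theorem 1 (Informal)** *In the same model, an algorithm that knows only $K$, $T$ and $\delta$ attains (1), with the corruption term reduced to $O(C_1/\Delta_{\min})$.*

The algorithm runs in epochs of length $4^m$. An epoch *certifies* an arm if its estimated advantage over every other arm is at least five confidence radii. The next epoch then uses only duels involving that arm. If no arm is certified, the next epoch samples all pairs uniformly.

We do not analyze the early epochs at all, since their total length fits within the bound. In later epochs, even the entire corruption $C_1$ is too small to matter. The remaining danger is a late epoch of uniform sampling, which could cost linear regret. We exclude it by making certification reproduce itself:

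- An estimate that passes the test is within a constant factor of the true gap.
- The next radius, set to a tenth of that estimate, is then small enough to guarantee that the test is passed again.

There are no anchor changes to count and no errors to propagate between epochs.

Sections 3 and 4, with the standard inequality proved in Appendix A, contain the whole proof. Section 5 is needed only for the assertion that WIWR in particular satisfies (1).

### 1.3. Related Work

Lykouris et al. (2018) introduced the corruption model for classical bandits. Gupta et al. (2019) combined geometric epochs, random sampling at inverse-squared-gap rates, and estimates based on the latest epoch only. We use all three devices. Writing off the epochs before a corruption-dependent threshold is an idea of AAP.

Alternating between finding and verifying a Condorcet winner appears in Karnin (2016), for pure exploration. The closest algorithm to ours is C2B of Agarwal, Ghuge and Nagarajan (2022), designed for batched, uncorrupted feedback. It compares a candidate with the arms it confidently beats, and compares the remaining arms with all active arms. Its analysis also shows that the winner eventually becomes and stays the candidate. However, C2B is deterministic and eliminates arms permanently. Testing a stochastic hypothesis and falling back when the test fails is also familiar from Bubeck and Slivkins (2012) and Lee et al. (2021). What we add is the self-reproducing test and its two-epoch recovery argument under corruption.

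The simplest earlier treatment of corrupted dueling bandits that we know is that of Saha and Gaillard (2022), extended to multi-dueling bandits by Akash et al. (2026). They let two copies of Tsallis-INF play each other and obtain *expected* regret $O(\sum_{i\neq1}\ln T/\Delta_i+C)$ under a corruption budget $C$. This has better dependence on the parameters than our bound. Their reduction is short, but it relies on the mirror-descent analysis of Zimmert and Seldin (2021). As they point out, it also controls only pseudo-regret, so it does not give the high-probability statement (1). Our proof gives that statement and imports no bandit theorem.

### 1.4. Organization

Section 2 fixes the model. Sections 3 and 4 describe and analyze the algorithm. Section 5 treats WIWR, and Section 6 concludes.

## 2. Problem Setting

Let $K\ge2$, $T\ge3$ and $\delta\in(0,1)$. The unknown matrix $\mu\in[0,1]^{K\times K}$ satisfies $\mu_{ij}+\mu_{ji}=1$, and $\Delta_i:=\mu_{1i}-\frac12>0$ for $i\ne1$. Trial $t$ has three steps.

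1. Nature draws outcomes $Z^t_{ij}=1-Z^t_{ji}\sim\mathrm{Bernoulli}(\mu_{ij})$ for $i\ne j$, independently of the past.
2. Knowing $Z^t$ and the past, the adversary reverses any outcomes it likes, producing $\widetilde Z^t$.
3. The learner draws $(u^t,v^t)$ using its earlier observations and fresh randomness, and sees $\widetilde Z^t_{u^tv^t}$.

Thus, given the past, the learner's pair is independent of $(Z^t,\widetilde Z^t)$. We put $Z^t_{ii}=\widetilde Z^t_{ii}=\frac12$ and define

$$\mathcal R=\sum_{t=1}^T(\Delta_{u^t}+\Delta_{v^t}),\qquad C_{1i}=\sum_{t=1}^T|\widetilde Z^t_{1i}-Z^t_{1i}|,\qquad C_1=\sum_{i\ne1}C_{1i}.$$

The quantity $C_1$ is random, and no bound on it is assumed. Corruption of pairs not containing arm 1 is unrestricted. Constants in $O(\cdot)$ are absolute, and logarithmic factors inside $O(\cdot)$ are read as at least 1.

## 3. Algorithm

The *plan* for epoch $m$ assigns to each unordered pair $\{i,j\}$, with $i=j$ allowed, an expected number of plays $n^m_{ij}\ge0$. These numbers sum to $4^m$ and need not be integers.

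> **Algorithm 1: Certify or Explore**
>
> Set $\lambda=4\ln\frac{4K\ln T}{\delta}$. For $m=1,2,\dots$, stopping after $T$ trials:
>
> 1. **Plan.** If epoch $m-1$ certified an arm $a$, set $n^m_{ai}=100\lambda/(d^{m-1}_{ai})^2$ for $i\ne a$, and give the rest of the $4^m$ plays to $\{a,a\}$. Otherwise, or if $m=1$, divide $4^m$ equally among the pairs of distinct arms. Define the radii $r^m_{ij}=\sqrt{\lambda/n^m_{ij}}$.
> 2. **Play.** In each of $4^m$ trials, independently draw the pair $\{i,j\}$ with probability $n^m_{ij}/4^m$ and play it.
> 3. **Estimate.** For $i\ne j$, take the wins minus the losses of $i$ against $j$ in this epoch, divide by $2n^m_{ij}$, and clip to $[-\frac12,\frac12]$. Call the result $d^m_{ij}$.
> 4. **Certify** arm $a$ if $d^m_{ai}\ge5r^m_{ai}$ for all $i\ne a$.

When $n^m_{ij}=0$, we set $r^m_{ij}=\infty$ and $d^m_{ij}=0$. At most one arm is certified in an epoch, since $d^m_{ij}=-d^m_{ji}$. The plan is always feasible: if epoch $m$ certifies $a$, then $n^{m+1}_{ai}\le4n^m_{ai}$ for $i\neq a$, so these numbers sum to at most $4^{m+1}$.

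## 4. Regret Analysis

**Theorem 1** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal R=O\left(\frac{C_1}{\Delta_{\min}}+\frac{K^2}{\Delta_{\min}^2}\ln\frac K{\delta\Delta_{\min}}+\sum_{i\ne1}\frac{\ln T}{\Delta_i}\ln\frac{K\ln T}\delta\right).$$

Each term is at most the corresponding term of (1).

**Notation.** An epoch is *complete* if it ends by trial $T$. There are at most $\log_4T\le\ln T$ complete epochs. Let $\overline{\mathcal R}=\sum_t\mathbb E[\Delta_{u^t}+\Delta_{v^t}\mid\text{past}]$. Each trial costs at most 1, so Lemma 10(b) in Appendix A shows that, for any algorithm,

$$\mathcal R\le\tfrac32\overline{\mathcal R}+2\ln\tfrac2\delta\qquad\text{with probability at least }1-\delta/2.\tag{2}$$

**Definition 2** *Let $\mathcal E$ be the event that $|d^m_{1i}-\Delta_i|\le r^m_{1i}+C_1/4^m$ for every complete epoch $m$ and every $i\ne1$.*

**Lemma 3** $\Pr(\mathcal E)\ge1-\delta/2$.

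**Proof** Fix $m$ and $i$, and condition on the history before epoch $m$. Write $n=n^m_{1i}$ and $p=n/4^m$. If $n<\lambda$, then $r^m_{1i}>1$ and the inequality is trivial. Otherwise, let $I_t$ indicate that $\{1,i\}$ is played. For $t$ in the epoch, put

$$X_t=(I_t-p)\big(\widetilde Z^t_{1i}-\tfrac12\big)+p\big(Z^t_{1i}-\mu_{1i}\big).$$

Given the past and $(Z^t,\widetilde Z^t)$, the variable $I_t$ is Bernoulli$(p)$. Hence, given the past, the two summands are centered and uncorrelated. So the $X_t$ are martingale differences with $|X_t|\le2$ and conditional variance at most $p(1-p)+p^2=p$.

Apply Lemma 10(a) to $\pm X_t$ with $L=\lambda/4$ and $\theta=\sqrt{L/n}\le\frac12$. Except with probability $2e^{-L}$, it gives $|\sum_tX_t|\le2\sqrt{Ln}=n\,r^m_{1i}$. The error of the unclipped estimate is

$$\frac1n\sum_tI_t\big(\widetilde Z^t_{1i}-\tfrac12\big)-\Delta_i=\frac1n\sum_tX_t+\frac1{4^m}\sum_t\big(\widetilde Z^t_{1i}-Z^t_{1i}\big).$$

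Its absolute value is therefore at most $r^m_{1i}+C_1/4^m$, and clipping cannot increase it. A union bound over $m$ and $i$ gives failure probability at most $2e^{-L}K\ln T=\delta/2$. ∎

The rest of the argument is deterministic, so it may use the realized value of $C_1$. Let $m_0$ be the least $m\ge1$ with

$$4^m\ge\frac{7C_1}{\Delta_{\min}}+\frac{49K^2\lambda}{\Delta_{\min}^2}.$$

On $\mathcal E$, every complete epoch $m\ge m_0$ satisfies

$$|d^m_{1i}-\Delta_i|\le r^m_{1i}+\Delta_i/7\qquad\text{for all }i\ne1.\tag{3}$$

Call epoch $m$ *sharp* if $r^m_{1i}\le\Delta_i/7$ for all $i\ne1$.

**Lemma 4** *On $\mathcal E$, the following hold for every complete epoch $m\ge m_0$.*

*(a) If epoch $m$ certifies an arm, that arm is 1, and $\frac57\Delta_i\le d^m_{1i}\le\frac{10}7\Delta_i$ for all $i\ne1$.*

*(b) Epoch $m+1$ is sharp.*

*(c) If epoch $m$ is sharp, it certifies arm 1.*

**Proof** (a) For $a\ne1$, (3) gives $d^m_{a1}=-d^m_{1a}<r^m_{1a}$, so $a$ is not certified. If arm 1 is certified, (3) gives $|d^m_{1i}-\Delta_i|\le d^m_{1i}/5+\Delta_i/7$, which rearranges to the claim.

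(b) If an arm is certified, then $r^{m+1}_{1i}=d^m_{1i}/10\le\Delta_i/7$ by (a). Otherwise the next plan is uniform, and $r^{m+1}_{1i}\le\sqrt{K^2\lambda/4^{m+1}}\le\Delta_{\min}/7$.

(c) By (3), $d^m_{1i}\ge\frac57\Delta_i\ge5r^m_{1i}$. ∎

**Proof (of Theorem 1)** Assume $\mathcal E$ and (2), which together have probability at least $1-\delta$. By Lemma 4(b) and (c), every complete epoch $m\ge m_0+1$ certifies arm 1. By Lemma 4(a), every epoch $m\ge m_0+2$ therefore plays only $\{1,1\}$ and the pairs $\{1,i\}$, with $n^m_{1i}\le196\lambda/\Delta_i^2$ for $i\ne1$. At most $\ln T$ such epochs begin. Charging 1 for each earlier trial gives

$$\overline{\mathcal R}\le\sum_{m\le m_0+1}4^m+\sum_{i\ne1}\frac{196\lambda\ln T}{\Delta_i}=O\left(\frac{C_1}{\Delta_{\min}}+\frac{K^2\lambda}{\Delta_{\min}^2}+\sum_{i\ne1}\frac{\lambda\ln T}{\Delta_i}\right).$$

To remove $T$ from the middle term, put $x=K^2/\Delta_{\min}^2$. The inequality $\ln y\le y$ at $y=(\ln T)/x$ gives $x\ln\ln T\le x\ln x+\ln T$. The theorem now follows from (2). ∎

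## 5. Regret Analysis of WIWR

We now prove (1) for the algorithm of AAP. We keep their outline: arm 1 is eventually sampled often, so the anchor is rarely wrong, so the gap estimates are accurate. Two changes shorten the proof. One martingale covers every form of the estimator, and a separate threshold epoch for each arm replaces the final case analysis.

**The algorithm.** Set $\Lambda=2304\ln\frac{40K^2\ln T}\delta$ and $g^0_i=\frac12$, and choose an initial anchor at random. In epoch $m$, let

$$n^m_i=\big\lceil\Lambda/(g^{m-1}_i)^2\big\rceil,\qquad N^m=\sum_in^m_i,\qquad p^m_i=n^m_i/N^m.$$

We round up only to make the epoch length $N^m$ an integer. Each trial draws $u^t\sim p^m$ and plays it against the anchor $v^t$. The arm $u^t$ becomes the anchor if it has now won a strict majority of all duels so far between the two.

At the end of the epoch, if some arm $j$ was the anchor in at least half of its trials, choose such a $j$, let $E^m$ be those trials, and set $q^m_j=\frac12$. Otherwise let $E^m$ be the whole epoch. The values $q^m_i$ not yet set, and all the new gap estimates, are

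$$q^m_i=\frac1{p^m_i|E^m|}\sum_{t\in E^m}\mathbf 1[u^t=i]\,\widetilde Z^t_{iv^t},\qquad g^m_i=\max\Big\{2^{-m},\ \frac12-q^m_i-\frac{g^{m-1}_i}8\Big\}.$$

If every $g^m_i$ exceeds $2^{-m}$, a smallest one is *lowered* to $2^{-m}$.

**Theorem 5** *With probability at least $1-\delta$, WIWR satisfies the following bound, and hence (1):*

$$\mathcal R=O\left(K^2\Big(\frac{C_1}{\Delta_{\min}}+\sum_{i\ne1}\frac1{\Delta_i^2}\ln\frac K\delta\Big)+\sum_{i\ne1}\frac{\ln T}{\Delta_i}\ln\frac{K\ln T}\delta\right).$$

**Notation.** For $m\ge1$ we have $\min_ig^m_i=2^{-m}$ and $\max_i g^m_i\le\frac12$. Consequently

$$\Lambda\le n^m_i\le2\Lambda4^m,\qquad N^m\ge\Lambda4^{m-1},\tag{4}$$

and at most $\ln T$ epochs are complete. Let $D$ count the trials with $v^t\ne1$, and let $A$ count those among them with $u^t=1$. Put

$$\ell=\ln\frac{4K}\delta,\qquad V=\frac{2C_1}{\Delta_{\min}}+\sum_{j\ne1}\frac\ell{\Delta_j^2},\qquad h^m_i=\frac1{|E^m|}\sum_{t\in E^m}\Big(\frac12-\mu_{iv^t}+Z^t_{iv^t}-\widetilde Z^t_{iv^t}\Big).$$

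**Definition 6** *Let $\mathcal E'$ be the event that the following all hold.*

*(i) $|\frac12-q^m_i-h^m_i|\le g^{m-1}_i/8$ for all arms $i$ and complete epochs $m$.*

*(ii) For all $j\ne1$ and $k$, after the $k$-th duel between 1 and $j$, the observed wins minus losses of 1 against $j$ are at least $k\Delta_j-\ell/\Delta_j-2C_{1j}$.*

*(iii) $\sum_{t:\,v^t\ne1}\Pr(u^t=1\mid\text{past})\le2A+4\ell$.*

**Lemma 7** $\Pr(\mathcal E')\ge1-\delta/2$.

**Proof** (i) Fix $m$, $i$, and a set $J$ that is either a single arm or all arms. Condition on the history before epoch $m$, which determines its length and whether it is complete. With $p=p^m_i$ and $n=n^m_i$, let

$$X_t=\mathbf 1[v^t\in J]\Big((\mathbf 1[u^t=i]-p)\widetilde Z^t_{iv^t}+p(Z^t_{iv^t}-\mu_{iv^t})\Big).$$

The anchor is determined by the past. So, as in Lemma 3, these are martingale differences with $|X_t|\le2$ and conditional variance at most $p$. With $L=\Lambda/2304$ and $\theta=\sqrt{L/n}$, Lemma 10(a) bounds the absolute value of their sum over the epoch by $2\sqrt{Ln}$, except with probability $2e^{-L}$. The union over $m,i,J$ costs at most $2e^{-L}K(K+1)\ln T\le\delta/10$.

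For the chosen majority anchor, the left side of (i) is zero. For any other $i$, take the $J$ that defines $E^m$. Then $\sum_tX_t=p|E^m|(q^m_i-\frac12+h^m_i)$ and $p|E^m|\ge n/2$. The left side of (i) is thus at most $4\sqrt{L/n}\le g^{m-1}_i/12$.

(ii) Let $X_t=\mathbf 1[\{u^t,v^t\}=\{1,j\}](\mu_{1j}-Z^t_{1j})$, in the filtration that reveals each pair before that trial's outcomes. Lemma 10(a) with $\theta=2\Delta_j$ and $L=\ell$ gives $\sum_t X_t\le k\Delta_j/2+\ell/(2\Delta_j)$ after $k$ duels, for all $k$. The uncorrupted lead of arm 1 is $2k\Delta_j-2\sum_t X_t$, and corruption reduces it by at most $2C_{1j}$.

(iii) Apply Lemma 10(b) to $Y_t=\mathbf 1[u^t=1\ne v^t]$ with $L=\ell$. Parts (ii) and (iii) together fail with probability at most $Ke^{-\ell}=\delta/4$. ∎

**Lemma 8** *On $\mathcal E'$, if a complete epoch has $N^m\ge2C_1/\Delta_{\min}$, then no estimate is lowered at its end and $p^{m+1}_1\ge1/K$. Moreover, $D=O(KV)$.*

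**Proof** If arm 1 is the chosen majority anchor, then $h^m_1=0$. Otherwise at least $N^m/2$ trials of $E^m$ have $v^t\ne1$, so $|E^m|h^m_1\le C_1-N^m\Delta_{\min}/2\le0$. In both cases (i) gives $g^m_1=2^{-m}$ without lowering, and so $n^{m+1}_1=\max_in^{m+1}_i$. This proves the first claim.

By (4) and $p^1_1=1/K$, the epochs with $p^m_1<1/K$ therefore have total length $O(KC_1/\Delta_{\min})$. By (iii), the other epochs contribute at most $K(2A+4\ell)$ to $D$. It remains to show that $A\le V+1$.

Call a duel between arm 1 and another arm a *setback* if arm 1 is not the anchor afterwards. A duel that leaves arm 1 with a positive lead over its opponent is not a setback. By (ii), the $k$-th duel with $j$ is a setback only if $k\le\ell/\Delta_j^2+2C_{1j}/\Delta_j$. So there are at most $V$ setbacks. If $t<t'$ are consecutive trials counted by $A$, then arm 1 either fails to become the anchor at $t$ or loses that role before $t'$. Hence $[t,t')$ contains a setback, and $A\le V+1$. ∎

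**Lemma 9** *On $\mathcal E'$, every $i\ne1$ satisfies $\Delta_i\sum_mn^m_i=O\big(C_1/\Delta_{\min}+D+\Lambda\ln T/\Delta_i\big)$, where the sum is over the epochs that begin by trial $T$.*

**Proof** A summand of $h^m_i$ equals $\Delta_i$ when $v^t=1$ and the pair $\{1,i\}$ is uncorrupted, and it is always within 2 of $\Delta_i$. Hence $|h^m_i-\Delta_i|\le4(C_1+D)/N^m$. Let $m_i$ be the least $m\ge1$ with

$$\Lambda4^{m-1}\ge\frac{16(C_1+D)}{\Delta_i}+\frac{2C_1}{\Delta_{\min}}.$$

For complete epochs $m\ge m_i$, we have $|h^m_i-\Delta_i|\le\Delta_i/4$, and no estimate is lowered by Lemma 8. So (i) gives

$$\tfrac34\Delta_i-\tfrac14g^{m-1}_i\ \le\ g^m_i\ \le\ 2^{-m}+\tfrac54\Delta_i.$$

For $m>m_i$, the upper bound at $m-1$ yields $g^{m-1}_i\le2g^m_i+\frac54\Delta_i$. Substituting this into the lower bound gives $g^m_i\ge\frac7{24}\Delta_i$. Thus $n^m_i=O(\Lambda/\Delta_i^2)$ for $m\ge m_i+2$. By (4), the earlier epochs contribute $\Delta_i\cdot O(\Lambda4^{m_i})=O(\Lambda+D+C_1/\Delta_{\min})$. ∎

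**Proof (of Theorem 5)** On $\mathcal E'$, Lemmas 8 and 9 give

$$\overline{\mathcal R}\le D+\sum_{i\ne1}\Delta_i\sum_mn^m_i=O\Big(K^2V+\sum_{i\ne1}\frac{\Lambda\ln T}{\Delta_i}\Big).$$

Combine this with Lemma 7 and (2). ∎

## 6. Conclusion

The guarantee of AAP leaves room to ignore the first $O(C_1/\Delta_{\min})$ trials. It therefore suffices to have a randomized algorithm that recovers quickly from an arbitrary state, and a self-reproducing certificate provides one. This argument pays the factor $1/\Delta_{\min}$ on the corruption. We leave open whether an equally short proof can give a high-probability corruption term of $O(C_1)$, matching what Saha and Gaillard (2022) obtain in expectation.

## Appendix A. Concentration Inequalities

We use one standard variant of the inequality of Freedman (1975); see also Beygelzimer et al. (2011).

**Lemma 10** *Fix $L>0$ and a filtration $(\mathcal F_t)$.*

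*(a) Let $X_t$ be martingale differences, and let $\theta>0$ be a constant with $\theta|X_t|\le1$. With probability at least $1-e^{-L}$, for all $s$,*

$$\sum_{t\le s}X_t\le\theta\sum_{t\le s}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\frac L\theta.$$

*(b) Let $Y_1,\dots,Y_T\in[0,1]$ be adapted, with $Y=\sum_tY_t$ and $\overline Y=\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]$. Each of the inequalities $Y\le\frac32\overline Y+2L$ and $\overline Y\le2Y+4L$ holds with probability at least $1-e^{-L}$.*

**Proof** (a) Write $\sigma_t^2=\mathbb E[X_t^2\mid\mathcal F_{t-1}]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{\theta X_t}\mid\mathcal F_{t-1}]\le e^{\theta^2\sigma_t^2}$. So $\exp\sum_{t\le s}(\theta X_t-\theta^2\sigma_t^2)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, the probability that it ever reaches $e^L$ is at most $e^{-L}$.

(b) Apply (a) with $\theta=\frac12$ to $X_t=\pm(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])$, using $\sigma_t^2\le\mathbb E[Y_t\mid\mathcal F_{t-1}]$. ∎
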